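# Faster Randomized Heuristics for the 0-1 Min-Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0-1 min-knapsack problem one looks for a cheapest set of items whose total size reaches a given demand. Csirik, Frenk, Labbé and Zhang obtained the worst-case bound 3/2 in time $O(n^2)$. We give a randomized heuristic which, with high probability, attains the bound $1+\varepsilon$ in time $\tilde O(n^2+\varepsilon^{-19/10})$. A variant finds, with high probability, an optimal solution for integer costs in time $\tilde O(n^2+OPT^{8/5})$. Here $\tilde O$ hides logarithmic factors, including logarithms of the input numbers. Neither algorithm uses fast convolution.

## 1 Introduction

Most work on knapsack approximation concerns the maximization version (*max-knapsack*). It has approximation schemes running in time $\tilde O(n^{3/2}/\varepsilon)$ [5] and $\tilde O(n+\varepsilon^{-2})$ [6,15]. Since (min,+)-convolution can now be computed in truly subquadratic time [1], the second bound has been improved to $\tilde O(n+\varepsilon^{-\rho})$, where $\rho$ is the convolution exponent [7]. The value quoted in [7], due to Zhou, is $\rho=1.961$ for polynomially bounded entries.

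An exact solution for capacity $T$ takes time $O(nT)$ by dynamic programming, or $\tilde O(n+T^\rho)$ by convolution [9]. When $n$ is too small for convolution to help, the only improvement of $O(nT)$ in terms of $n$ and $T$ that we know saves a factor below $\log\log n$ [19].

The *min-knapsack* problem has as input a list $L$ of $n$ items, with positive integer costs $c_j$ and sizes $a_j$, and a positive integer $M\le\sum_j a_j$. It reads

$$\min\Big\{\sum_{j=1}^n c_jx_j \;:\; \sum_{j=1}^n a_jx_j\ge M,\ \ x_j\in\{0,1\}\Big\}.$$

Csirik et al. [8] proved that the greedy heuristic $GR$ of Gens and Levner, which takes time $O(n\log n)$, satisfies $GR(L)\le 2\cdot OPT(L)$. They refined it to the bound 3/2 in time $O(n^2)$.

We prove three results. All the algorithms return feasible solutions, and meet their guarantee with probability at least $1-1/n$.

- The bound $1+\varepsilon$ is attained in time $\tilde O(n^2+\varepsilon^{-19/10})$ (Theorem 1). Thus nearly quadratic time gives $1+n^{-20/19}$ in place of 3/2. Even if the max-knapsack bounds above are granted for min-knapsack, this is polynomially faster for $n=\varepsilon^{-\alpha}$ with $0.6<\alpha<0.98$.
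- An optimal solution is found in time $\tilde O(n^2+OPT(L)^{8/5})$, and max-knapsack is solved in time $\tilde O(n^2+T^{8/5})$ (Theorem 2). This is polynomially faster than both exact methods above for $n=T^\alpha$ with $0.6<\alpha<0.98$.
- If all cheap minimal solutions have at most $k$ items, the bound $1+\varepsilon$ takes time $\tilde O(n^2+k^2\varepsilon^{-3/2})$ (Theorem 3).

For the first two results we claim no improvement outside the stated ranges.

The main idea is to replace convolution by triangle listing. If an optimal solution is cut into three parts, any two of them form a best set for their total cost. Only one pair per cost needs to be kept, and a graph with $T$ edges has $O(T^{3/2})$ triangles.

Several ingredients are borrowed. Optimality of parts of a solution is exploited for shortest paths in [10] and for unbounded knapsack in [11]. The triangle count is standard in the theory of joins [17]. The random splitting follows [3,9], and restricting a merge to a band follows [4]. Our treatment of small items combines the Shapley–Folkman principle [20], the interval pruning of [12], and the usual approximation of convex curves [18]. The exchange in Theorem 2 follows [6].

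## 2 The Heuristic

For a set $S$ of items, $c(S)$ and $a(S)$ denote its cost and size. We assume $0<\varepsilon\le1$ and, after truncation, $a_j\le M$. Logarithms are binary. We count arithmetic operations, and $\tilde O$ hides powers of the logarithms of $n$, $1/\varepsilon$ and the input numbers. A union of two stored sets is represented by two pointers and its totals.

To break ties we use the *perturbed sizes*

$$a'_j=(3n^3+1)a_j+\xi_j,$$

where the $\xi_j$ are independent and uniform in $\{1,\dots,3n^2\}$.

The heuristic uses three procedures. Each receives an integer $T$ and at most $n$ items with integer costs in $[1,T]$.

**Procedure *SPLIT*$(T,k)$**

Let $h=\lfloor\log\min(k,T)\rfloor$. Let $\ell$ be the least power of two with $\ell\ge12\log(2nT)$, and put

$$T_d=\ell T/2^d,\qquad n_d=\min(2^d,n).$$

Step 1. Item $j$ independently chooses a random binary string of length $\min(h,\lfloor\log(T/c_j)\rfloor)$. For a string $\sigma$ of length $d\le h$, let $U_\sigma$ contain the items whose strings begin with $\sigma$, and $W_\sigma$ those whose strings equal $\sigma$. Put $V_\sigma=U_\sigma\setminus W_\sigma$. These three sets are *nodes* of *level* $d$.

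Step 2. The node $U_\sigma$ has the *split* $(W_\sigma,V_\sigma)$, and $V_\sigma$ has the split $(U_{\sigma0},U_{\sigma1})$.

Step 3. Colour $W_\sigma$ at random with $\ell^2$ colours. Build a complete binary tree of splits, with root $W_\sigma$ and the colour classes as *leaves*. Do this $\ell$ times independently, so that $W_\sigma$ has $\ell$ alternative splits. All these nodes have level $d$.

The construction starts at the *root*, which contains all the items. Any empty node is made a leaf. There are $\tilde O(n_d)$ nodes of level $d$, each item lies in $\ell$ leaves, and the construction takes time $\tilde O(n)$.

**Procedure *JOIN*$(T,k)$**

Run *SPLIT*$(T,k)$. For a node $I$ of level $d$, the table $F_I$ holds at most one subset $F_I(x)\subseteq I$ of each cost $x\le T_d$. For disjoint nodes $I,J$, the table $P(I,J)$ holds pairs $(x,z)$, each standing for $F_I(x)\cup F_J(z)$, with at most one pair for each total $x+z$. The table $P(J,I)$ is its transpose.

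Among candidates of equal cost, a table keeps one of largest perturbed size. Tables are evaluated recursively on demand, and each is evaluated only once. The candidates are as follows.

(a) For $F_I$ with $I$ a leaf, take the empty set and the singletons. Otherwise take the sets of cost at most $T_d$ in $P(I_1,I_2)$, over all splits $(I_1,I_2)$ of $I$.

(b) For $P(I,J)$ with $I$ and $J$ both leaves, take all pairs of entries of $F_I$ and $F_J$.

(c) For any other $P(I,J)$, name the nodes so that $I$ has the least level $d$ among those of the two that are not leaves. For every split $(I_1,I_2)$ of $I$ and every $(x,y)\in P(I_1,I_2)$ with $x+y\le T_d$, consider

$$Z_1(x)=\{z:(x,z)\in P(I_1,J)\},\qquad Z_2(y)=\{z:(y,z)\in P(I_2,J)\}.$$

Take $(x+y,z)$ for each $z$ in the *smaller* of these two sets.

The output is the table $F$ of the root.

**Procedure *HULL*$(T,K,E)$**

Here $K\le E$, $K$ is a power of two, and all costs are at most $T/K$. Run *SPLIT*$(T,T)$. Put $\omega=T/E$ and $\gamma=\omega/(C_1\ell^3)$, where $C_1$ is a sufficiently large absolute constant.

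Each stored point $(x,y)$ has integer coordinates and carries a set of cost at most $x$ and size $y$. The plane is cut into vertical *strips* of width $\gamma$. The *width* of a segment is its horizontal extent.

To *prune* a point set at level $d$, put $q=\lceil\sqrt{n_d}\rceil$ and treat each nonempty strip as follows.

1. Add the point with the largest abscissa and the largest ordinate occurring in the strip. It carries the set of a highest point.
2. Form the upper convex hull. This is a concave nondecreasing chain.
3. From left to right, divide its edges into maximal *runs*. A run is either a single edge, or a sequence of total width at most $\gamma/q$ whose first slope is at most $1+1/q$ times its last slope.
4. Keep only the endpoints of the runs.

For every node $I$, of level $d$, we compute a point set $H_I$, working upwards from the leaves.

(a) For a leaf, prune the points of the empty set and the singletons.

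(b) Otherwise, take each split $(I_1,I_2)$, one chain of $H_{I_1}$ and one chain of $H_{I_2}$. Compute the vertices of the upper hull of their Minkowski sum, by merging their edges in order of slope. If $I=V_\sigma$, do this only for pairs of strips at distance at most

$$\ell T/\sqrt{K2^d}+2\omega. \tag{1}$$

For other nodes do it for all pairs. Collect the vertices, discard those with abscissa above $T_d+\omega$, and prune.

The output consists of the sets carried by the points at the root.

**Algorithm *JH***

Step 1. Compute $G=GR(L)$ and discard the items of cost above $G$. Put $E=\lceil8/\varepsilon\rceil$, and let $K$ be the largest power of two not exceeding $E^{1/5}$. Call an item *big* if $c_j>G/K$, and *small* otherwise.

Step 2. Apply *JOIN*$(2KE,2K)$ to the big items, with costs $\lceil c_jKE/G\rceil$.

Step 3. Apply *HULL*$(2nE,K,E)$ to the small items, with costs $\lceil c_jnE/G\rceil$.

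Step 4. Using the original costs and sizes, find a cheapest feasible union of one set from each output. Return it, unless there is none or the greedy solution is cheaper.

By sorting one output by size and computing suffix minima of the costs, Step 4 takes nearly linear time in the lengths of the outputs.

## 3 Results

Fix a set $R$ of items before *SPLIT* is run. A node $I$ of level $d$ is *good* if $c(R\cap I)\le T_d$ and one of the following holds: $I$ is a leaf with $|R\cap I|\le1$, or $I$ has a split into two good nodes.

**Lemma 1** *Let $c(R)\le T$ and $|R|\le k$, and let all costs be at most $T/K$ for some $K\ge1$. With probability at least $1-1/(3n)$, the root of SPLIT$(T,k)$ is good and, for every string $\sigma$ of length $d<h$,*

$$|c(R\cap U_{\sigma0})-c(R\cap U_{\sigma1})|\le \ell T/\sqrt{K2^d}. \tag{2}$$

*Proof.* By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean at most 2 exceeds $\ell\ge12$ with probability at most $2^{-\ell}$.

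Fix $\sigma$ of length $d$. An item that can belong to $U_\sigma$ costs at most $T/2^d$, and belongs to it with probability $2^{-d}$. Hence $c(R\cap U_\sigma)\le T_d$, except with probability $2^{-\ell}$.

At most $2^{d+1}$ items of $R$ have strings of length $d$. For $d<h$ this holds because each costs more than $T/2^{d+1}$, and for $d=h$ because $|R|\le\min(k,T)$. Hence $|R\cap W_\sigma|\le\ell$, except with probability $2^{-\ell}$. In that case each colouring is injective on $R\cap W_\sigma$ with probability at least 1/2, so all $\ell$ colourings fail with probability at most $2^{-\ell}$.

Now condition on the set $R\cap V_\sigma$, and suppose that it costs at most $T_d$. The difference in (2) is a sum of its costs with independent random signs. The squares of these costs sum to at most $T_dT/K$. By Hoeffding's inequality, (2) fails with probability at most $2e^{-\ell/2}$.

There are fewer than $2T$ strings, so the total failure probability is at most $10Te^{-\ell/2}\le1/(3n)$. If nothing fails, every $W_\sigma$ is good. By upward induction so is every $V_\sigma$ and $U_\sigma$. ∎

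Call $R\subseteq U$ *dominant in* $U$ if every other subset of $U$ of the same cost has smaller perturbed size. By exchanging a part of $R$ we see that

$$R\text{ dominant in }U\ \Longrightarrow\ R\cap U'\text{ dominant in }U'\quad\text{for all }U'\subseteq U. \tag{3}$$

The isolation lemma [16] states that, under independent uniform weights from $\{1,\dots,N\}$, a fixed nonempty family of subsets of $n$ elements has a unique heaviest member with probability at least $1-n/N$. Apply it to the sets of largest size among those of a fixed attainable cost $x$. With probability at least $1-1/(3n)$, one of these sets is dominant.

**Lemma 2** *JOIN$(T,k)$ takes time $\tilde O(n^2+\sqrt k\,T^{3/2})$. If $R$ is dominant among its items, $c(R)\le T$ and $|R|\le k$, then the output contains $R$ with probability at least $1-1/(3n)$.*

*Proof.* Write $r_I=c(R\cap I)$. We show, by induction along the recursion, that

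$$F_I(r_I)=R\cap I,\qquad (r_I,r_J)\in P(I,J) \tag{4}$$

for all evaluated tables whose nodes are good. The recursion terminates, since each call decreases the total number of nodes at or below its arguments.

By (3), it suffices to show that the entries in (4) are candidates, because they then beat all competitors. This is immediate when all the nodes involved are leaves. Otherwise take a split of $I$ into good nodes $I_1,I_2$. By induction $(r_{I_1},r_{I_2})\in P(I_1,I_2)$, which settles rule (a). In rule (c), induction also puts $r_J$ in both $Z_1(r_{I_1})$ and $Z_2(r_{I_2})$. Hence $(r_I,r_J)$ is generated, whichever set is scanned. This proves (4), and Lemma 1 with $K=1$ gives the assertion about $R$.

We turn to the running time. The leaf tables have $\tilde O(n)$ entries altogether, so rule (b) takes time $\tilde O(n^2)$. Rule (a) takes time $\tilde O(n+T)$.

Every evaluated pair of nodes has the following property: if one member is not a leaf, the level of the other exceeds its level by at most one. Indeed, the two parts of a split have equal levels. When rule (c) replaces $I$, of level $d$, by $I_i$, the new level is $d$ or $d+1$. The level of $J$ is at most $d+1$, and it is at least $d$ unless $J$ is a leaf. So the property is preserved.

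Thus in rule (c) the node $J$ has a level $e\le d+1$, and $1\le T_d\le2T_e$. By the Cauchy–Schwarz inequality, the number of candidates from one split is at most

$$\begin{aligned}\sum_{(x,y)\in P(I_1,I_2)}\sqrt{|Z_1(x)|\,|Z_2(y)|}
&\le\sqrt{|P(I_1,I_2)|\,|P(I_1,J)|\,|P(I_2,J)|}\\
&=O(\sqrt{T_d}\,T_e).\end{aligned}$$

Preparing the sets $Z_1,Z_2$ takes time $\tilde O(T_e)$. There are $\tilde O(2^{d+e})$ pairs with levels $d,e$, and each involves at most $\ell$ splits. Together they take time $\tilde O(2^{d/2}T^{3/2})$. Summing over $d,e\le h\le\log k$ completes the proof. ∎

For the small items we need a measure of error that behaves well under addition. A point set $H$ *$(e,\lambda)$-covers* $(x,y)$ if some segment of width at most $\lambda$, with both endpoints in $H$, contains a point $(x',y')$ with

$$x\le x'\le x+e,\qquad y'\ge y.$$

The endpoints may coincide. Note that their abscissae are within $e+\lambda$ of $x$.

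**Lemma 3**

*(i) If $H$ $(e,\lambda)$-covers $p$ and $H'$ $(e',\lambda')$-covers $p'$, then the four sums of endpoints of the two segments $(e+e',\max(\lambda,\lambda'))$-cover $p+p'$.*

*(ii) If a segment $(e,\lambda)$-covers $p$, and $H'$ $(e',\lambda')$-covers both its endpoints, then $H'$ $(e+e',\lambda+e'+2\lambda')$-covers $p$.*

*(iii) Pruning at level $d$ leaves $\tilde O(\sqrt{n_d})$ points per strip, and these $(\gamma/n_d,\gamma)$-cover every original point.*

*Proof.* (i) Parametrize the sum of the two segments by the unit square. Fix the abscissa of the sum of the two covering points, and maximize the ordinate under this one linear constraint. A maximum is attained on the boundary of the square. The corresponding point lies on a translate of one segment by an endpoint of the other.

(ii) The point covering $p$ is a convex combination of the two endpoints. Take the same combination of the points covering these endpoints. Its ordinate is no smaller, and its abscissa has increased by an amount in $[0,e']$. It lies in the convex hull of at most four points of $H'$, whose abscissae differ by at most $\lambda+e'+2\lambda'$. Move it vertically to the upper boundary of that hull.

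(iii) Every run except the last ends because the next edge would violate the width condition or the slope condition. The first cause occurs $O(q)$ times, since the chain has width at most $\gamma$. At each occurrence of the second, the first slope of the next run is smaller than that of the current run by a factor exceeding $1+1/q$. Positive slopes lie between $\Omega(1/(\ell T))$ and $nM$, so this happens $\tilde O(q)$ times.

An original point $(x,y)$ lies on or below the chain. If the run above it is a single edge, that edge covers it. Otherwise let the run extend from abscissa $\alpha$ to $\beta$. The slope of its chord is at least its first slope divided by $1+1/q$. So the chord has height at least $y$ at

$$x'=\min\{\beta,\ \alpha+(1+1/q)(x-\alpha)\},$$

and $x\le x'\le x+\gamma/q^2\le x+\gamma/n_d$. ∎

The widths in (i) do not add up. This is why the same strip width can be used at all levels.

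**Lemma 4** *HULL$(T,K,E)$ takes time $\tilde O(n^{3/2}+E^2/\sqrt K)$. For any fixed $R$ with $c(R)\le T$, with probability at least $1-1/(3n)$ the output contains a set $S$ with*

$$a(S)\ge a(R),\qquad c(S)\le c(R)+T/E.$$

*Proof.* Assume the conclusion of Lemma 1, with $k=T$. Starting at the root, choose at each good non-leaf node one split into good nodes. This gives a binary tree of height $O(\ell)$, with $O(\ell^2n_d)$ nodes of level $d$.

For a node $I$ of this tree, let $e_I$ be the sum, over the nodes of its subtree, of $\gamma/n_d$, where $d$ is the level of the node. Put $\lambda_I=7\gamma(1+\text{height of }I)$. Then $e_I+\lambda_I=O(\ell^3\gamma)$, so by the choice of $C_1$,

$$e_I+\lambda_I\le\omega. \tag{5}$$

We claim that $H_I$ $(e_I,\lambda_I)$-covers $p_I=(c(R\cap I),a(R\cap I))$. For leaves this is Lemma 3(iii).

Let $I$ have children $I_1,I_2$, and put $e=e_{I_1}+e_{I_2}$ and $\lambda=\max(\lambda_{I_1},\lambda_{I_2})$. By Lemma 3(i), sums of endpoints of the children's segments $(e,\lambda)$-cover $p_I$. By (2) and (5), restriction (1) does not exclude the pairs of strips containing these endpoints. Each such sum therefore lies on or below a computed hull of width at most $2\gamma$. By Lemma 3(ii), the collected vertices $(e,\lambda+4\gamma)$-cover $p_I$.

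The two vertices used have abscissa at most $c(R\cap I)+\omega\le T_d+\omega$, so they are not discarded. By Lemma 3(ii) and (iii), the pruned set $(e+\gamma/n_d,\lambda+7\gamma)$-covers $p_I$. This proves the claim. At the root, the higher endpoint of the covering segment carries the required set, by (5).

For the running time, a node of level $d$ has $\tilde O(E/2^d+1)$ strips, and one pair of chains takes time $\tilde O(\sqrt{n_d})$. A level with $2^d\ge K$ therefore takes time

$$\tilde O\big(n+n_d^{3/2}(E/2^d+1)^2\big)=\tilde O(n^{3/2}+E^2/\sqrt K).$$

If $2^d<K$, all $W_\sigma$ of level $d$ are empty, and the nodes $V_\sigma$ dominate the work. By (1) and $K\le E$, each strip is paired with $\tilde O(E/\sqrt{K2^d})$ others. The level takes time

$$\tilde O\Big(2^d\cdot\frac E{2^d}\cdot\frac E{\sqrt{K2^d}}\cdot2^{d/2}\Big)=\tilde O(E^2/\sqrt K).$$

There are at most $\log T+1$ levels. ∎

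Let $JH(L)$ denote the cost of the solution returned by Algorithm *JH*.

**Theorem 1** *For all lists $L$ and $0<\varepsilon\le1$, Algorithm JH returns a feasible solution in time $\tilde O(n^2+\varepsilon^{-19/10})$. With probability at least $1-1/n$,*

$$JH(L)\le(1+\varepsilon)\cdot OPT(L).$$

*Proof.* Let $O_b$ and $O_s$ be the big and the small items of a fixed optimal solution.

The set $O_b$ has at most $K$ items, so its rounded cost $x$ satisfies

$$x\le c(O_b)KE/G+K\le2KE.$$

Except with probability $1/(3n)$, there is a set $R$ of rounded cost $x$, dominant among the big items, with $a(R)\ge a(O_b)$. Every big item has rounded cost above $E$, so $|R|\le2K$. By Lemma 2, Step 2 finds $R$, except with probability $1/(3n)$. Its original cost is at most $xG/(KE)\le c(O_b)+G/E$.

In Step 3 each rounded cost is at most $nE/K+1\le2nE/K$. The rounded cost of $O_s$ is at most $c(O_s)nE/G+n\le2nE$. Except with probability $1/(3n)$, Lemma 4 gives a set $S$ with $a(S)\ge a(O_s)$ whose rounded cost exceeds that of $O_s$ by at most $2n$. Its original cost is at most $c(O_s)+3G/E$.

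Thus $R\cup S$ is feasible. Since $G\le2\cdot OPT(L)$,

$$JH(L)\le OPT(L)+4G/E\le(1+\varepsilon)\cdot OPT(L).$$

By Lemmas 2 and 4 the time is

$$\tilde O(n^2+K^2E^{3/2}+E^2/\sqrt K)=\tilde O(n^2+E^{19/10}).\qquad∎$$

*JOIN* also yields an exact algorithm. We use two known facts.

(A) [2,13] For items with $D$ distinct positive integer costs, sets of largest size for all budgets $0,\dots,T$ can be computed, in implicit form, in time $O(n\log n+DT)$.

(B) [6, Lemma 6 of the arXiv version] There is a constant $C_0$ with the following property. Let $X$ be a set and $Y$ a multiset of integers in $[1,p]$, where $p\ge2$. Suppose that $|X|\ge C_0\sqrt p\log p$ and that the sum of $Y$ is at least $C_0p^2\log p/|X|$. Then $X$ and $Y$ have nonempty subsets with equal sums.

**Theorem 2** *For all lists $L$, an optimal solution can be found with probability at least $1-1/n$ in time $\tilde O(n^2+OPT(L)^{8/5})$. With the same probability, max-knapsack with positive integer data and capacity $T$ can be solved in time $\tilde O(n^2+T^{8/5})$.*

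*Proof.* Put $T=GR(L)$ and discard the items of cost above $T$. Except with probability $1/(3n)$, there is a dominant set $R$ of cost $OPT(L)$. It is feasible, and hence optimal.

Let $m=\lceil C_0(2T)^{3/5}\log(2T)\rceil$. For each power of two $p<2T$, sort the items with cost in $(p/2,p]$ by nondecreasing $c_j/a'_j$. The *head* of this class is its longest prefix with at most $m+\lceil\sqrt{2T}\rceil$ distinct costs. The rest is its *tail*.

Consider a class with a nonempty tail. Since $c(R)\le T$, the items of $R$ have at most $\sqrt{2T}$ distinct costs. So the head contains $m$ items outside $R$ with distinct costs.

Let $Y$ be the part of $R$ in the tail. If $c(Y)\ge C_0p^2\log p/m$, then by (B) we can exchange a nonempty part of $Y$ for unused head items of the same total cost. By the ordering, the perturbed size does not decrease. This contradicts dominance.

Every item of $Y$ costs more than $p/2$, and also $c(Y)\le T$. Hence

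$$|Y|\le\min\Big\{\frac{2p}{(2T)^{3/5}},\ \frac{2T}p\Big\}\le2T^{1/5},$$

where the minimum is bounded by the geometric mean. So $R$ has at most $k=\lceil2T^{1/5}\log(2T)\rceil$ items in all the tails together.

Apply *JOIN*$(T,k)$ to the union of the tails. By (3) and Lemma 2, it finds this part of $R$ in time $\tilde O(n^2+T^{8/5})$, except with probability $1/(3n)$. The heads have $\tilde O(T^{3/5})$ distinct costs, so (A) handles them in time $\tilde O(n+T^{8/5})$. Combining the two outputs as in Step 4 gives an optimal solution.

For max-knapsack, read weights as costs and profits as sizes, without truncation. Let $T$ be the capacity, and let $R$ be dominant with the weight of a fixed optimal packing. The argument is unchanged, and the last step selects a union of largest profit within the capacity. ∎

Finally, *HULL* is unnecessary when solutions have few items. In that case the exponent can be lowered further by working with triples, quadruples, and so on, of nodes.

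**Theorem 3** *Suppose we are given $k$ such that every inclusion-minimal feasible set of cost at most $2\cdot OPT(L)$ has at most $k$ items. Then the bound $1+\varepsilon$ can be attained with probability at least $1-1/n$*

*(a) in time $\tilde O(n^2+k^2\varepsilon^{-3/2})$;*

*(b) in time $\tilde O\big(k^{O(r)}(n^r+\varepsilon^{-1-1/r})\big)$, for each fixed integer $r\ge2$.*

*Proof.* Take $G$ and $E$ as in Step 1 and discard the items of cost above $G$. Round the costs to $\lceil c_jkE/G\rceil$ and put $T=2kE$. An optimal solution has at most $k$ items, so the least rounded cost $x$ of a feasible set is at most $OPT(L)kE/G+k\le T$.

Except with probability $1/(3n)$, there is a dominant set $R$ of rounded cost $x$. It is feasible, and it is inclusion-minimal because rounded costs are positive. Its original cost is at most $OPT(L)+G/E\le(1+\varepsilon)OPT(L)$. Hence $|R|\le k$, and Lemma 2 proves (a).

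For (b), colour the items at random with $k^2$ colours. With probability at least 1/2, the items of $R$ get distinct colours. Build a binary tree with the colour classes as leaves. For every family of at most $r$ nodes with disjoint subtrees, keep a table of explicitly stored subsets of their union. Each subset has at most one item per colour, and the table keeps a candidate of largest perturbed size for each cost up to $T$.

If all nodes of the family are leaves, enumerate the candidates directly. Otherwise replace one non-leaf by its two children. If the new family has at most $r$ nodes, use its table. If it has $r+1$ nodes, the candidates are the sets whose restriction to every $r$ of these nodes lies in the corresponding table.

These candidates form the join of $r+1$ relations, one on each $r$-subset of $r+1$ attributes, each with at most $T+1$ tuples. By [17], such a join can be listed with $\tilde O(T^{1+1/r})$ operations on tuples. There are $k^{O(r)}$ families, which gives the time bound.

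Suppose the items of $R$ have distinct colours. By (3) and induction on the total size of the subtrees, every table contains the corresponding restriction of $R$. In particular the table of the root contains $R$. We repeat the colouring $\lceil\log(3n)\rceil$ times and return the cheapest feasible set found, or the greedy solution if there is none. ∎
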